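# On the Number of Model Groups in Multilevel Best Linear Unbiased Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schaden and Ullmann showed that the optimal multilevel best linear unbiased estimator for $L$ models needs at most $L$ model groups if fractional sample numbers are allowed. We determine how far this bound can be improved for the mean of the finest model, assuming additive costs and a positive definite model covariance matrix. For fractional sample numbers, consider all model families, of any size, for which the optimal estimator beats Monte Carlo by a factor of at most $\Gamma$. If $4h^2<\lambda<4(h+1)^2$ for an integer $h\ge1$, then the least number of groups that guarantees a variance within a factor $\lambda$ of the optimum has exact order $\Gamma^{1/h}$ as $\Gamma\to\infty$. For $\lambda<4$ and a sufficiently large fixed $\Gamma$, a number of groups proportional to $L$ can be necessary. For integer sample numbers the bound $L$ fails: we construct families and budgets for which the unique optimal allocation has $2^{L-1}$ groups. However, $\mathcal O(L\log(L/\varepsilon))$ groups suffice at every budget if the variance may increase by a factor $1+\varepsilon$.

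**Key words.** Uncertainty quantification, best linear unbiased estimator, multilevel Monte Carlo, sample allocation, Carathéodory theorem, lower bounds

**AMS subject classifications.** 62J05, 62K05, 65C05, 90C10

## 1. Introduction.

Multilevel estimators approximate the expectation of an expensive model by combining its evaluations with those of cheaper, correlated models. Examples are multilevel Monte Carlo (MLMC) [6], multifidelity Monte Carlo [10] and approximate control variates [7]. Schaden and Ullmann [13] describe these methods through *model groups*, that is, sets of models evaluated at a common random input. They form the best linear unbiased estimator (BLUE) and optimize the number of samples of every group. The result is the sample allocation optimal BLUE (SAOB).

A family of $L$ models has $2^L-1$ groups. By [13, Theorem 3.6], at most $L$ of them are needed once the sample numbers are relaxed to real numbers. This fact controls the cost of rounding in the complexity analysis [14]. It raises two questions. Can we use far fewer than $L$ groups if we accept a larger variance? And does the bound hold for the integer problem by which the SAOB is defined?

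To our knowledge, later work answers neither question. Croci et al. [3] solve the relaxed problem by semidefinite programming, Gorodetsky et al. [8] compare groupings numerically, and allocation over subsets of models reappears in prediction-powered inference [2]. In the language of optimal design, the bound $L$ is the Carathéodory bound associated with Elfving's theorem [5, 12]. Approximate Carathéodory theorems [9, 11] are free of the dimension, but they only approximate the target vector, and in our setting this produces a bias. Rounding results for designs, such as [1], require a sufficiently large budget.

Our approach to the first question is as follows. We sample from the groups of the SAOB, as in Maurey's empirical method [11], and restore unbiasedness exactly by layers of correction groups. With $q$ groups and a speed-up $\Gamma$ over Monte Carlo, roughly $\ln\Gamma/\ln q$ layers suffice if $q$ is large. Each layer contributes twice the standard deviation of the SAOB. We then show, for a family of equicorrelated models, that no choice of groups can avoid these layers or the factor two. For the second question we use a covariance matrix for which all groups satisfy the optimality conditions with equality.

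We make three contributions:

- **(i)** For the relaxed problem we determine the worst-case loss caused by using only $q$ groups, asymptotically as $\Gamma\to\infty$ (Theorem 5.1). The leading constant is exact except when $q\asymp\ln\Gamma$ or $q\asymp\Gamma^{1/h}$ for an integer $h$. For $q$ polynomial in $\Gamma$ the loss is a staircase with values $4,16,36,\dots$
- **(ii)** For the relaxed problem we show that the loss factor $4$ is the threshold for replacing the bound $L$ by a bound that depends only on the speed-up (Theorem 5.2).
- **(iii)** For the integer problem we show that exact optimality can require $2^{L-1}$ groups, whereas $\mathcal O(L\log(L/\varepsilon))$ groups always give optimality up to a factor $1+\varepsilon$ (Theorems 6.2 and 6.4).

Section 2 defines the loss. Sections 3 and 4 contain the upper and lower bounds, which we compare in Section 5. Section 6 treats integer allocations, and Section 7 lists open points.

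## 2. Model groups and efficiency.

A *model family* consists of scalar random variables $Z=(Z_1,\dots,Z_L)^T$ with positive definite covariance matrix $C$, together with costs $w_1,\dots,w_L>0$. We estimate $\mathbb E[Z_L]$ from evaluations at i.i.d. inputs. As in [13], a linear estimator is called unbiased if it is unbiased for every value of the mean vector. We write $\sigma_L^2:=\operatorname{Var}(Z_L)$, $[n]:=\{1,\dots,n\}$, and $e_\ell$ for the $\ell$th unit vector.

### 2.1. Sample allocations.

A model group is a non-empty set $S\subseteq[L]$. Its cost is $W(S):=\sum_{\ell\in S}w_\ell$. Let $\Psi_S\in\mathbb R^{L\times L}$ be the matrix $C_{S,S}^{-1}$ extended by zeros. An *allocation* $m=(m_S)$ assigns $m_S\ge0$ samples to each group, and $S$ is *active* if $m_S>0$. The cost of $m$ is $\sum_Sm_SW(S)$, and we put $\Psi(m):=\sum_Sm_S\Psi_S$.

This matrix is positive definite on the coordinates of the evaluated models. If $Z_L$ is evaluated, then the variance of the BLUE is [13, Theorem 2.7]

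$$J(m)=z^T\Psi(m)z=z_L,\qquad\text{where }\Psi(m)z=e_L. \tag{2.1}$$

Otherwise $J(m):=+\infty$. The SAOB minimizes $J$ over all integer allocations of cost at most $p$. In Sections 2–5 we consider the relaxed problem with real $m_S$.

For $\beta\in\mathbb R^L$ we define

$$\|\beta\|^2:=\beta^TC\beta,\qquad W(\beta):=W(\operatorname{supp}\beta),\qquad\varphi(\beta):=\|\beta\|\,W(\beta)^{1/2},$$

and for $q\in\mathbb N$ we let

$$A_q:=\min\Big\{\sum_{k=1}^q\varphi(\beta^k)\;\Big|\;\beta^1+\dots+\beta^q=e_L\Big\}. \tag{2.2}$$

The minimum exists since $\varphi$ is lower semicontinuous and coercive. The next lemma is essentially [14, Lemma 2.2]; see also [12].

**Lemma 2.1.** *The minimum of $J$ over all real allocations with cost at most $p$ and at most $q$ active groups is $A_q^2/p$.*

*Proof.* Let $J(m)<\infty$. Let the vectors $\beta^S$ be supported in the active groups $S$ and sum to $e_L$. With $z$ from (2.1) we have $z^T\beta^S\le(z^T\Psi_Sz)^{1/2}\|\beta^S\|$. Summation and the Cauchy–Schwarz inequality give

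$$J(m)\le\sum_S\|\beta^S\|^2/m_S,$$

with equality for $\beta^S=m_S\Psi_Sz$. For this choice, the Cauchy–Schwarz inequality shows $pJ(m)\ge(\sum_S\varphi(\beta^S))^2\ge A_q^2$.

Conversely, take the non-zero vectors $\beta^k$ of a minimizer in (2.2). Give the group $\operatorname{supp}\beta^k$ the sample number $p\|\beta^k\|/(A_qW(\beta^k)^{1/2})$. If supports coincide, we add the vectors and the sample numbers, which by convexity does not increase the sum above. The cost is $p$ and the variance is at most $A_q^2/p$. ∎

### 2.2. Speed-up and loss.

Let $A:=\min_qA_q$. The relaxed SAOB has variance $A^2/p$, and the bound of [13, Theorem 3.6] corresponds to $A_L=A$. Monte Carlo has variance $\sigma_L^2w_L/p$. We call

$$G:=\sigma_L^2w_L/A^2\ge1$$

the *speed-up* of the family, and $A_q^2/A^2$ its *loss with $q$ groups*. The worst-case loss is

$$\Lambda(q,\Gamma):=\sup\big\{A_q^2/A^2\;\big|\;\text{model families of any size with }G\le\Gamma\big\}.$$

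**Remark 2.2.** Every linear unbiased estimator with at most $q$ groups and cost at most $p$ has variance at least $A_q^2/p$. Rounding up the sample numbers adds a cost that is bounded independently of $p$. Hence $A_q^2/A^2$ is also the limit of the loss for integer allocations as $p\to\infty$. Moreover, the triangle inequality gives $G\le w_L/\min_\ell w_\ell$. All upper bounds below therefore hold with this cost ratio in place of $G$.

## 3. Estimators with few model groups.

In this section we rescale the models and the costs such that $\sigma_L=1$ and $A=1$. Then $w_L=G$.

### 3.1. Sampling the model groups.

Fix non-zero vectors $\beta^k$ that sum to $e_L$ and for which the numbers $a_k:=\varphi(\beta^k)$ sum to one. Let $W_k:=W(\beta^k)$, and let $N_k$ be independent Poisson processes on $(0,\infty)$ with rates $a_k/W_k$. For a bounded interval $I$ we define

$$Y(I):=\sum_kN_k(I)\frac{W_k}{a_k}\beta^k .$$

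Vectors belonging to disjoint intervals are independent. Since $W_k\|\beta^k\|^2=a_k^2$, we have

$$\mathbb E[Y(I)]=|I|e_L,\qquad\mathbb E\big\|Y(I)-|I|e_L\big\|^2=|I|,\qquad\mathbb E\sum_kN_k(I)W_k=|I|. \tag{3.1}$$

By the last identity, every linear combination $\beta$ of vectors $Y(I')$ with $I'\subseteq I$ satisfies $\mathbb E[W(\beta)]\le|I|$.

We construct random decompositions of $e_L$ and bound their terms by

$$\mathbb E[\varphi(\beta)]\le\big(\mathbb E\|\beta\|^2\;\mathbb E[W(\beta)]\big)^{1/2}. \tag{3.2}$$

Some realization is at least as good as the mean. The randomness thus serves only to select the groups, and the resulting estimator is an ordinary BLUE.

### 3.2. A single telescoping sum.

We begin with a decomposition of MLMC type.

**Proposition 3.1.** *Every model family satisfies $A_q/A\le q\,G^{1/(2q)}$ for all $q\in\mathbb N$.*

*Proof.* For $q=1$ equality holds. Let $q\ge2$ and $\rho:=G^{1/q}$. For $j=0,\dots,q-1$ put $I_j:=(0,\rho^j-1]$ and

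$$R_j:=e_L-\rho^{-j}Y(I_j)=\rho^{-j}\big(e_L-(Y(I_j)-|I_j|e_L)\big).$$

Then $R_0=e_L$, and (3.1) gives $\mathbb E[R_i^TCR_j]=\rho^{-j}$ for $i\le j$. We use the decomposition

$$e_L=\sum_{j=1}^{q-1}(R_{j-1}-R_j)+R_{q-1}.$$

The $j$th difference has mean square norm $\rho^{1-j}-\rho^{-j}$ and mean cost at most $\rho^j$. The last term has mean square norm $\rho^{1-q}$ and mean cost at most $G+\rho^{q-1}$. By (3.2) and the concavity of the square root,

$$A_q\le(q-1)\sqrt{\rho-1}+\sqrt{\rho+1}\le q\sqrt\rho.\qquad∎$$

### 3.3. Layers of model groups.

For large $G$, the best loss bound that Proposition 3.1 can give has order $\ln^2G$. To go below it, we split every difference in the telescoping sum into several cheaper groups. Dividing an average into blocks is familiar from MLMC for nested expectations [6]. Here the blocks consist of models, and each block receives its own group.

**Theorem 3.2.** *Let $h,r\in\mathbb N$ and $\eta:=(G/r^h)^{1/2}$. Then every model family satisfies*

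$$A_{hr+1}/A\le2(h-1)+2\sqrt{1+\eta}\le2h+\eta .$$

*Proof.* Let $t_j:=\eta r^j$ and $Y_{j,i}:=t_j^{-1}Y\big(((i-1)t_j,it_j]\big)$. Then $Y_{j+1,1}=r^{-1}\sum_{i=1}^rY_{j,i}$, and hence

$$e_L=\sum_{i=1}^r\frac{Y_{0,i}}r+\sum_{j=1}^{h-1}\sum_{i=2}^r\frac{Y_{j,i}-Y_{j,1}}r+(e_L-Y_{h,1}).$$

This decomposition has at most $hr+1$ terms. We apply (3.1) and (3.2) to each of them.

The vector $Y_{0,i}$ has mean square norm $1+1/\eta$ and mean cost at most $\eta$. Thus the first sum contributes at most $\sqrt{1+\eta}$.

For $i\ge2$, the vector $Y_{j,i}-Y_{j,1}$ has mean square norm $2/t_j$ and mean cost at most $2t_j$. Thus every $j$ contributes at most $2$.

The last term has mean square norm $1/t_h$ and mean cost at most $G+t_h$. Since $G/t_h=\eta$, it contributes at most $\sqrt{1+\eta}$. ∎

**Example 3.3.** Let $G=10^4$. The loss bound of Proposition 3.1 exceeds $157$ for every $q$. Theorem 3.2 with $h=2$ and $r=200$ gives a loss below $20$, regardless of the number of models.

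## 4. Lower bounds for the variance.

### 4.1. An equicorrelated family.

Let $\Gamma>1$, $\delta\in(0,1)$ and $L=N+1$. Let $X,\xi_0,\dots,\xi_N$ be independent standard normal variables, and define

$$Z_i:=X+\delta^{-1/2}\xi_i\quad(i\in[N]),\qquad Z_L:=\frac1N\sum_{i=1}^NZ_i+\frac{\xi_0}N. \tag{4.1}$$

Then $\sigma_L^2=1+(\delta N)^{-1}+N^{-2}$. Each of the first $N$ models costs $\delta$, and $Z_L$ costs $w:=\Gamma/\sigma_L^2$. Note that $w\to\Gamma$ as $N\to\infty$. We always take $N$ so large that $w\ge1$.

For $\beta\in\mathbb R^L$ we define $d\in\mathbb R^N$ by $d_i:=\beta_i+\beta_L/N$, and we write $d(T):=\sum_{i\in T}d_i$ for $T\subseteq[N]$. The map $\beta\mapsto d$ is linear and sends $e_L$ to $(1/N,\dots,1/N)^T$. We have

$$\|\beta\|^2=d([N])^2+\delta^{-1}\sum_{i=1}^Nd_i^2+\beta_L^2/N^2 .$$

In particular, $C$ is positive definite. Since $W(T)=\delta|T|$, the Cauchy–Schwarz inequality gives

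$$\sum_{i\in T}|d_i|\le\sqrt{W(T)}\,\|\beta\|,\qquad|d([N]\setminus T)|\le\sqrt{1+W(T)}\,\|\beta\|. \tag{4.2}$$

**Lemma 4.1.** *The family (4.1) satisfies $G\le\Gamma$ and*

$$A\le\sqrt{1+\delta}+\sqrt{w+\delta N}/N. \tag{4.3}$$

*Moreover, for all $\beta\in\mathbb R^L$ and all $T\subseteq[N]$ with $|T|\le N/2$,*

$$\sum_{i\in T}|d_i|\le(1+2|T|/N)\,\varphi(\beta). \tag{4.4}$$

*Proof.* We have $|d([N])|\le\varphi(\beta)$ for every $\beta$. If $\beta_L=0$, this follows from the first inequality in (4.2) with $T=\operatorname{supp}\beta$. Otherwise it follows from $|d([N])|\le\|\beta\|$ and $w\ge1$. Summing over a decomposition of $e_L$ gives $A\ge1$, and so $G\le\sigma_L^2w=\Gamma$.

The decomposition of $e_L$ into the vectors $e_i/N$, $i\in[N]$, and $e_L-N^{-1}\sum_{i\le N}e_i$ gives (4.3).

For (4.4) let $S:=[N]\cap\operatorname{supp}\beta$. If $|S|\ge|T|$, the claim follows from (4.2). So let $|S|<|T|\le N/2$. The indices in $T\cap S$ contribute at most $\varphi(\beta)$. Outside $S$ we have $d_i=\beta_L/N$, and we may assume $\beta_L\neq0$. The second inequality in (4.2) and $w\ge1$ give $(N-|S|)|\beta_L|/N\le\varphi(\beta)$. Hence $|d_i|\le2\varphi(\beta)/N$ outside $S$. ∎

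### 4.2. Counting the layers.

The next theorem is our main lower bound. The cheap groups must carry almost all of the common component $X$. They contain few models, so they give these models far more weight than $e_L$ does, and the expensive groups must take this weight back. We find $h$ disjoint sets of models on which this happens, and each set costs almost $2$.

For $K>1$ and $h\in\mathbb N$ let

$$P(K,h,q):=K^h\Big(1+\frac q{h-1}\Big)^{h-1}\quad(h\ge2),\qquad P(K,1,q):=K .$$

**Theorem 4.2.** *Consider the family (4.1). If $P(K,h,q)<w$ and $\vartheta:=qw/(\delta N)\le1/2$, then*

$$A_q\ge\frac{2h(1-\vartheta)}{1+2\vartheta+2/(\sqrt K-1)}.$$

*Proof.* Let $e_L=\sum_k\beta^k$ with at most $q$ terms, all non-zero. Let $d^k$ be the associated vectors, $W_k:=W(\beta^k)$ and $\Phi:=\sum_k\varphi(\beta^k)$.

We first choose cost thresholds adapted to the decomposition. Starting from $n_0:=0$ and $u_0:=1$, define for $t=1,\dots,h$

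$$n_t:=Ku_{t-1},\qquad r_t:=\#\{k\mid n_{t-1}<W_k\le n_t\},\qquad u_t:=(1+r_t)n_t .$$

Then $n_{t+1}\ge Kn_t$ and $\sum_tr_t\le q$. The inequality of arithmetic and geometric means gives

$$n_h=K^h\prod_{t<h}(1+r_t)\le P(K,h,q)<w .$$

Therefore every $\beta^k$ with $W_k\le n_h$ has $\beta_L^k=0$, and $d^k$ has the same support as $\beta^k$.

Let $T_t\subseteq[N]$ be the union of the supports of all $\beta^k$ with $W_k\le n_t$. Then $T_0=\emptyset$ and $|T_h|\le qw/\delta=\vartheta N$. By induction,

$$1+W(T_t)\le u_{t-1}+r_tn_t\le u_t .$$

Next, fix $t\in[h]$ and put

$$V_t:=T_t\setminus T_{t-1},\qquad D_t:=\sum_{W_k\le n_t}d^k,\qquad E_t:=\sum_{W_k>n_t}d^k,\qquad s_t:=\sum_{W_k>n_t}\|\beta^k\| .$$

The vector $D_t$ is supported in $T_t$, and every entry of $D_t+E_t$ equals $1/N$. With the second inequality in (4.2) we obtain

$$D_t(V_t)=D_t([N]\setminus T_{t-1})\ge1-|T_{t-1}|/N-\sqrt{u_{t-1}}\,s_t .$$

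It follows that

$$\sum_k\sum_{i\in V_t}|d^k_i|\ \ge\ D_t(V_t)-E_t(V_t)=2D_t(V_t)-\frac{|V_t|}N\ \ge\ 2(1-\vartheta)-2\sqrt{u_{t-1}}\,s_t. \tag{4.5}$$

Finally, we sum (4.5) over $t$. The sets $V_t$ partition $T_h$, so by (4.4) the left-hand sides sum to at most $(1+2\vartheta)\Phi$. Since the thresholds grow at least by the factor $K$,

$$\sum_{t=1}^h\sqrt{u_{t-1}}\,s_t=\frac1{\sqrt K}\sum_k\|\beta^k\|\sum_{t\in[h]:\,n_t<W_k}\sqrt{n_t}\ \le\ \frac{\Phi}{\sqrt K-1}.$$

Thus $(1+2\vartheta)\Phi\ge2h(1-\vartheta)-2\Phi/(\sqrt K-1)$, which is the claim. ∎

### 4.3. Very few model groups.

For small $q$, the same family shows that Proposition 3.1 is sharp.

**Proposition 4.3.** *For the family (4.1) with $\vartheta:=qw/(\delta N)\le1/2$ we have $A_q\ge(1-\vartheta)\,q\,(w^{1/(2q)}-2)$.*

*Proof.* Take a decomposition as in the previous proof, ordered such that $W_1\le W_2\le\dots$, and let $W_0:=0$. Some $\beta^k$ involves the model $Z_L$, so there is a first index $n\le q$ with $W_n\ge w$. Put $v_j:=1+W_1+\dots+W_j$.

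For $j<n$ let $T$ be the union of the supports of $\beta^1,\dots,\beta^j$. Then $T\subseteq[N]$ and $|T|\le\vartheta N$, and (4.2) gives

$$1-\vartheta\le\sum_{k>j}d^k([N]\setminus T)\le\sqrt{v_j}\sum_{k>j}\|\beta^k\| .$$

We sum by parts and use $\sqrt{W_{j+1}}\ge\sqrt{v_{j+1}}-\sqrt{v_j}$ and $W_j\le v_j$. This yields

$$\Phi\ge\sum_{j=0}^{n-1}\big(\sqrt{W_{j+1}}-\sqrt{W_j}\big)\sum_{k>j}\|\beta^k\|\ge(1-\vartheta)\sum_{j=0}^{n-1}\Big(\sqrt{v_{j+1}/v_j}-2\Big).$$

Since $v_0=1$ and $v_n\ge w$, the last sum is at least $n(w^{1/(2n)}-2)$. The derivative of this expression with respect to $n$ is $e^x(1-x)-2<0$, where $x=\ln w/(2n)$. Hence we may replace $n$ by $q$. ∎

We now let $N\to\infty$ and then $\delta\to0$. Together with Lemma 4.1 this gives the following bounds.

**Corollary 4.4.** *Let $\Gamma>1$ and $q\in\mathbb N$. Then $\Lambda(q,\Gamma)^{1/2}\ge q(\Gamma^{1/(2q)}-2)$. Moreover,*

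$$\Lambda(q,\Gamma)^{1/2}\ge2h\,\frac{\sqrt K-1}{\sqrt K+1}\qquad\text{for all }K>1,\ h\in\mathbb N\text{ with }P(K,h,q)<\Gamma. \tag{4.6}$$

## 5. Comparison of the bounds.

We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants.

**Theorem 5.1 (Worst-case loss).** *Let $\Gamma\to\infty$ and $q=q(\Gamma)\in\mathbb N$.*

- *(i) If $q=o(\ln\Gamma)$, then $\Lambda(q,\Gamma)\sim q^2\Gamma^{1/q}$.*
- *(ii) If $q\asymp\ln\Gamma$, then $\Lambda(q,\Gamma)\asymp\ln^2\Gamma$.*
- *(iii) If $q/\ln\Gamma\to\infty$ and $\ln q=o(\ln\Gamma)$, then $\Lambda(q,\Gamma)\sim4\big(\ln\Gamma/\ln(q/\ln\Gamma)\big)^2$.*
- *(iv) If $h\in\mathbb N$ is fixed, $q^{h-1}=o(\Gamma)$ and $\Gamma=o(q^h)$, then $\Lambda(q,\Gamma)\to4h^2$.*

*Proof.* (i) Here $\Gamma^{1/(2q)}\to\infty$, so Proposition 3.1 and the first bound of Corollary 4.4 agree asymptotically.

(ii) The upper bound is Proposition 3.1. Let $q\le b\ln\Gamma$, and choose $c>0$ with $c\ln(9(1+b/c))<1$. Put $h:=\lfloor c\ln\Gamma\rfloor$. Since $(1+q/y)^y$ increases with $y$,

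$$P(9,h,q)\le(9(1+b/c))^{c\ln\Gamma}<\Gamma .$$

Now (4.6) gives $\Lambda^{1/2}\ge h$.

(iii) Let $\nu:=\ln(q/\ln\Gamma)$ and $H:=\ln\Gamma/\nu$. Both tend to infinity. For fixed $c>0$ let $h:=\lfloor cH\rfloor$. Then $q/h\sim\nu e^\nu/c$, and so $h\ln(q/h)\sim c\ln\Gamma$.

If $c>1$, we apply Theorem 3.2 with $r:=\lfloor(q-1)/h\rfloor$. Since $\Gamma/r^h\to0$, we get $\Lambda^{1/2}\le2h+o(1)$. If $c<1$, then $\ln P(\nu,h,q)\sim c\ln\Gamma$, and (4.6) with $K=\nu$ gives $\Lambda^{1/2}\ge(2-o(1))h$. Letting $c\to1$ shows $\Lambda^{1/2}\sim2H$.

(iv) Theorem 3.2 with $r:=\lfloor(q-1)/h\rfloor$ gives $\Lambda^{1/2}\le2h+o(1)$. For every fixed $K$ we have $P(K,h,q)\le K^h(1+q)^{h-1}=o(\Gamma)$. We apply (4.6) and let $K\to\infty$. ∎

We now turn the question around and prescribe the loss.

**Theorem 5.2 (Number of model groups).**

- *(i) Let $\lambda<4$. Then there are $c>0$ and $\Gamma>1$ such that for every sufficiently large $L$ some family of $L$ models with $G\le\Gamma$ satisfies $A_q^2>\lambda A^2$ for all $q\le cL$.*
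- *(ii) Let $\lambda>4$. Then every model family satisfies $A_q^2\le\lambda A^2$ for $q=1+\lceil16G/(\lambda-4)^2\rceil$.*
- *(iii) Let $h\in\mathbb N$ and $4h^2<\lambda<4(h+1)^2$. Then $\min\{q\mid\Lambda(q,\Gamma)\le\lambda\}\asymp\Gamma^{1/h}$ as $\Gamma\to\infty$, with constants that depend only on $\lambda$.*

*Proof.* (i) Choose $K>1$ large, and $\delta\in(0,1)$ and $\vartheta_0\in(0,1/2]$ small, such that

$$\left(\frac{2(1-\vartheta_0)}{1+2\vartheta_0+2/(\sqrt K-1)}\right)^2>\lambda(1+\delta).$$

Take the family (4.1) with $\Gamma:=2K$, and let $c:=\vartheta_0\delta/(2\Gamma)$. For large $N$ we have $w>K$, and $q\le cL$ implies $\vartheta\le\vartheta_0$. The claim follows from Theorem 4.2 with $h=1$ and Lemma 4.1.

(ii) Theorem 3.2 with $h=1$ gives $A_{r+1}^2/A^2\le4+4\sqrt{G/r}$.

(iii) By Theorem 3.2, $hr+1$ groups suffice once $r^h\ge\Gamma/(\sqrt\lambda-2h)^2$. Conversely, fix $K$ with $2(h+1)(\sqrt K-1)/(\sqrt K+1)>\sqrt\lambda$. If $\Lambda(q,\Gamma)\le\lambda$, then (4.6) with $h+1$ in place of $h$ forces $K^{h+1}(1+q/h)^h\ge\Gamma$. ∎

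Table 1 summarizes the result.

| Admissible loss $\lambda$ | Order of the number of groups in the worst case |
|---|---|
| $1\le\lambda<4$ | $L$ |
| $4<\lambda<16$ | $\Gamma$ |
| $16<\lambda<36$ | $\Gamma^{1/2}$ |
| $4h^2<\lambda<4(h+1)^2$ | $\Gamma^{1/h}$ |

*Table 1: Model groups needed in the relaxed problem for large $\Gamma$. In the first row $L\to\infty$. In the other rows $L$ is unrestricted.*

## 6. Integer sample allocation.

We return to the integer problem [13, (3.1)] that defines the SAOB, without a restriction on the size of the groups.

### 6.1. A Cauchy covariance matrix.

Let $w_1,\dots,w_n>0$ be algebraically independent over $\mathbb Q$. We use a variant of the monomial example in [13, Section 6.1]. Let $\omega\sim U(0,1)$, let $\zeta$ be an independent symmetric random sign, and let

$$Z_i:=\zeta\,\omega^{(w_i-1)/2}\quad\text{have cost }w_i,\qquad i\in[n]. \tag{6.1}$$

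These variables are centered and linearly independent, and $\operatorname{Cov}(Z_i,Z_j)=2/(w_i+w_j)$. For non-empty $S\subseteq[n]$ we define a vector $b^S$, supported in $S$, by

$$b^S_i:=w_i\prod_{j\in S\setminus\{i\}}\frac{w_i+w_j}{w_i-w_j},\qquad i\in S .$$

The first part of the next lemma is a classical property of Cauchy matrices [15].

**Lemma 6.1.** *For the models (6.1) the following holds.*

- *(i) $(Cb^S)_j=1$ for all $j\in S$, and $\sum_ib_i^S=W(S)$.*
- *(ii) If the numbers $\nu_S$ are rational and $\sum_S\nu_Sb^S_i=0$ for some $i$, then $\nu_S=0$ for all $S\ni i$.*

*Proof.* (i) A comparison of residues gives the partial fraction expansion

$$1-\prod_{j\in S}\frac{z-w_j}{z+w_j}=\sum_{i\in S}\frac{2b_i^S}{z+w_i}.$$

The first claim follows by setting $z=w_j$. The second follows by multiplying by $z$ and letting $z\to\infty$.

(ii) Let $\tau_j:=(w_i+w_j)/(w_i-w_j)$ for $j\ne i$. Together with $w_i$, these $n-1$ numbers generate the field $\mathbb Q(w_1,\dots,w_n)$. Hence they are algebraically independent. The numbers $b^S_i/w_i$ with $S\ni i$ are distinct monomials in the $\tau_j$. ∎

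### 6.2. Exponentially many model groups.

**Theorem 6.2.** *For every $L\ge2$ there are a family of $L$ models and a number $p_0>0$ with the following property. For every budget $p=kp_0$, $k\in\mathbb N$, the variance $J$ has a unique minimizer among the integer allocations of cost at most $p$. This minimizer has $2^{L-1}$ active groups.*

*Proof.* We add a finest model to the family (6.1) with $n=L-1$. Norms, distances and projections of random variables are taken in $L^2$. Let

$$W_0:=W([n]),\qquad a:=\sum_{\emptyset\ne S\subseteq[n]}b^S,\qquad f:=\sum_{i\le n}a_iZ_i,\qquad y_0:=\sum_{i\le n}b_i^{[n]}Z_i .$$

By Lemma 6.1 we have $\operatorname{Cov}(y_0,Z_i)=1$ and $a_i\ne0$ for all $i\le n$, and $\|y_0\|^2=W_0$. In particular, $f$ is not in the span of any proper subset of $Z_1,\dots,Z_n$. Choose $t\in\mathbb N$ such that $tf$ has distance at least $4\sqrt{W_0}$ from all these spans. With an independent standard normal variable $\xi$ we define

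$$y:=y_0+\sqrt{5W_0}\,\xi,\qquad Z_L:=y+tf,\qquad w_L:=5W_0 .$$

The covariance matrix of $Z_1,\dots,Z_L$ is positive definite. We extend $a$ and $b^S$ by a zero in position $L$.

Let $x:=(\operatorname{Cov}(Z_\ell,y))_{\ell=1}^L$. Then $\Psi_Sx$ is the coefficient vector of the orthogonal projection of $y$ onto $\operatorname{span}\{Z_\ell\mid\ell\in S\}$. The squared norm of this projection is $x^T\Psi_Sx$. There are three kinds of groups.

(a) If $S\subseteq[n]$, then Lemma 6.1 gives $\Psi_Sx=b^S$ and $x^T\Psi_Sx=W(S)$.

(b) If $S=[L]$, then $\Psi_Sx=e_L-ta$ and $x^T\Psi_Sx=\|y\|^2=6W_0=W(S)$.

(c) If $S=S'\cup\{L\}$ with $S'\subsetneq[n]$, then $x^T\Psi_Sx<W(S)$.

To prove (c), let $Q$ be the projection onto the orthogonal complement of $\operatorname{span}\{Z_i\mid i\in S'\}$. The squared distance of $y$ from the span of the group $S$ is

$$\min_{s\in\mathbb R}\Big(5W_0(1-s)^2+\|(1-s)Qy_0-s\,tQf\|^2\Big).$$

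If $|1-s|\ge1/2$, the first term is at least $5W_0/4$. Otherwise $s>1/2$, and the second term is at least $(2-1/2)^2W_0$. The minimum therefore exceeds $W_0$, and $x^T\Psi_Sx<5W_0\le W(S)$.

Let $m^*$ assign $t$ samples to every group of kind (a) and one sample to $[L]$. It has $2^{L-1}$ active groups and satisfies $\Psi(m^*)x=e_L$. Its cost is $p_0:=x^T\Psi(m^*)x=x_L$. By (2.1) we have $J(km^*)=p_0/k$.

Now let $m$ be any integer allocation with cost at most $kp_0$ and $J(m)\le p_0/k$. Let $z$ be as in (2.1). By (a)–(c) we have $x^T\Psi(m)x\le kp_0$, and so

$$0\le(x-kz)^T\Psi(m)(x-kz)=x^T\Psi(m)x-2kp_0+k^2J(m)\le0 .$$

Equality holds throughout. Hence no group of kind (c) is active, and $\Psi(m)x=k\Psi(m)z=ke_L$. The last entry of this equation gives $m_{[L]}=k$. The other entries then give $\sum_{S\subseteq[n]}(m_S-kt)b^S=0$. By Lemma 6.1 (ii) we conclude $m=km^*$. ∎

**Remark 6.3 (Rational data).** Fix $k$. The costs of the integer allocations form a discrete set. We may thus increase $p$ slightly, such that the feasible set is unchanged and the cost constraint is strict on it. On this finite set $J$ depends continuously on $C$. The unique minimizer therefore persists under small perturbations of $C$, the costs and $p$. In particular, there are examples with rational data.

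### 6.3. Nearly optimal integer allocations.

The exponential number of groups disappears if we accept a small loss. The proof adapts the pigeonhole argument of Eisenbrand and Shmonin [4] for integer cones.

**Theorem 6.4.** *Consider any family of $L$ models, and let $\varepsilon\in(0,1]$. For every integer allocation $m$ with $J(m)<\infty$ there is an integer allocation $m'$ of no larger cost with $J(m')\le(1+\varepsilon)J(m)$ and at most*

$$s_0:=\lceil L\log_2(256L^4/\varepsilon)\rceil$$

*active groups.*

*Proof.* Suppose that $m$ has $s>s_0$ active groups. We show how to remove at least one of them. Restrict all matrices to the $d\le L$ evaluated models, and let $|\cdot|$ be the Euclidean norm. For active $S$ put

$$B_S:=m_S\Psi(m)^{-1/2}\Psi_S\Psi(m)^{-1/2},\qquad u:=J(m)^{-1/2}\Psi(m)^{-1/2}e_L .$$

Then $\sum_SB_S=I$ and $|u|=1$.

We first protect a few groups. Write each $B_S$ as a sum of at most $L$ matrices $vv^T$. Among these at most $sL$ vectors choose $v_1,\dots,v_d$ with maximal absolute determinant. By Cramer's rule every $v$ is a combination of them with coefficients in $[-1,1]$, and hence $vv^T\preceq L\sum_iv_iv_i^T$. The set $\mathcal P$ of the at most $L$ groups that supply the $v_i$ therefore satisfies

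$$\sum_{S\in\mathcal P}B_S\succeq(sL^2)^{-1}I. \tag{6.2}$$

There are at least $2^{s-L}$ collections $\mathcal T$ of active groups outside $\mathcal P$. The vectors $\sum_{S\in\mathcal T}B_Su$ lie in the unit ball. Let $\gamma:=8\cdot2^{-s/L}\le1$. By a volume comparison, a subset of this ball with pairwise distances above $\gamma$ has at most $(3/\gamma)^L<2^{s-L}$ points. Hence there are distinct collections $\mathcal T,\mathcal T'$ such that

$$\Delta:=\sum_{S\in\mathcal T'}B_S-\sum_{S\in\mathcal T}B_S\qquad\text{satisfies}\qquad|\Delta u|\le\gamma .$$

We remove their common members and name them such that $\mathcal T$ uses at least as much of the budget as $\mathcal T'$. Then $\mathcal T\neq\emptyset$.

Let $\widetilde m$ arise from $m$ by deleting the groups in $\mathcal T$ and doubling the sample numbers in $\mathcal T'$. This is an integer allocation with fewer active groups and no larger cost. By (6.2) we have $I+\Delta\succeq(sL^2)^{-1}I$. Using $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ and $s2^{-s/L}\le L$, we obtain

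$$\frac{J(\widetilde m)}{J(m)}=u^T(I+\Delta)^{-1}u\le1+\gamma+sL^2\gamma^2\le1+72L^32^{-s/L}.$$

We repeat this step until at most $s_0$ groups remain. Each value $s>s_0$ occurs at most once. In total, the variance grows at most by the factor

$$\exp\Big(72L^3\sum_{s>s_0}2^{-s/L}\Big)\le\exp\Big(\frac{72L^4}{\ln2}\,2^{-s_0/L}\Big)\le e^{\varepsilon/2}\le1+\varepsilon.\qquad∎$$

## 7. Conclusions.

For the relaxed problem, the linear bound of Schaden and Ullmann on the number of model groups has the right order for every admissible loss below $4$. Above $4$, the number of groups is controlled by the speed-up alone, with an exponent that drops at the losses $16,36,64,\dots$ For the integer problem, the SAOB can need more than half of all possible groups. Nevertheless, $\mathcal O(L\log(L/\varepsilon))$ groups come within a factor $1+\varepsilon$ of its variance at the same budget.

Some points remain open. We have not determined the leading constant of the loss for $q\asymp\ln\Gamma$ or at the steps $q\asymp\Gamma^{1/h}$. We do not know whether the bound in Theorem 6.4 is sharp. Finally, the extremal families in Section 4 contain many cheap models of equal quality. For a specific hierarchy of PDE discretizations our upper bounds apply, but the loss may be smaller.
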